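# Certified on-the-fly decorrelation for jump processes by a finite-temperature quench

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel replica methods rely on a decorrelation time, which is usually guessed or read off a diagnostic that can stop too early when a slow variable is overlooked. We construct a diagnostic and a parallel sampler of exit events whose validity needs no mixing assumption, no slow collective variable and no prior. The setting is an irreducible jump process on at most $2^d$ states, which is reversible or has an invariant measure known up to normalization.

The main tool is a finite-temperature quench, an equilibrium-preserving move which freezes $d$ binary observables in turn using shared random numbers. We prove that inserting quenches at relative cost $\rho$ changes the law of the exit event, in relative entropy, by at most $\rho$ times an explicit logarithmic factor, from every initial point. The diagnostic certifies that the conditioned law on the full state space is nearly constant over a finite horizon, proportional up to logarithms to the number $N$ of processors.

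Assumptions enter only in the running time. Suppose that the rates and equilibrium weights are of at most exponential size in $d$, and that the symmetrized dynamics and its partially frozen versions relax in polynomial time. Then the sampler reaches accuracy $\varepsilon$ with a speed-up linear in $N$, up to an additive cost polynomial in $d$, $\log N$ and $1/\varepsilon$. This covers processes for which every Markovian coupling of the unmodified dynamics needs exponential time.

## 1. Introduction

A metastable Markov process $X$ spends a long time in a region $\mathcal X$ before leaving it at a time $\tau$. Its long-time kinetics are described by the successive exit events $(\tau,X_\tau)$. Accelerated dynamics methods aim to sample these events in a wall-clock time much shorter than $\tau$.

### 1.1 Decorrelation times

The parallel replica method [18] waits until the conditioned law
$$\eta_t=\mathrm{Law}(X_t\mid\tau>t)$$
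is close to the quasi-stationary distribution (QSD), and then shares the remaining wait among $N$ processors. Its error is controlled once a valid decorrelation time $t_{\rm corr}$ is given [12, 17]. Trajectory splicing [16] needs the same input. In high dimension this time is rarely known, and underestimating it produces a bias of which the simulation gives no warning.

### 1.2 Existing on-the-fly approaches

- *Diagnostics based on observables.* Binder, Lelièvre and Simpson [2] apply a Gelman–Rubin test to a Fleming–Viot system. They point out that an internal barrier can cause false convergence.

- *Learned diagnostics.* Blassel [4] trains a recurrent network on low-dimensional surrogates and applies it to histograms of a collective variable. The ideal predictor controls the risk on average over a prior. The transfer to the true system needs the variable to be slow and the prior to be adequate. In the experiment of [4] where the variable is not slow, the network stops early on 57% of the runs at a nominal risk of 10%.

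- *Couplings.* Meetings of coupled copies give rigorous diagnostics [3, 10] and time-parallel simulation schemes [14, 15]. These need an implementable coupling which meets quickly, and a spectral gap does not provide one [11]. For equilibrium sampling, one may add moves which help copies to meet, as Neal does [15]. For exit events, such moves alter the kinetics that one wants to compute.

There is also an obstruction. For chains specified by a circuit, deciding convergence is hard for the complexity class SZK, even given a polynomial bound on the mixing time [1]. One should therefore not expect a diagnostic to be both always valid and always prompt. We ask for one that is always valid, and that is prompt under a relaxation hypothesis which the user never has to check.

### 1.3 Contributions and outline

In solids, one recognizes that two configurations share a basin by quenching both to a local minimum. We construct an analogue at finite temperature. Like the diagnostics of [2, 4], it uses time averages of scalar observables. The difference is that each observable is frozen after it has been measured, and the next one is examined in the resulting fiber.

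- We show that the kinetic bias caused by quenches is paid for by the entropy dissipated by the killed process. The resulting bound holds without any mixing assumption and depends only logarithmically on the mean exit time (Proposition 8).
- We deduce a parallel sampler of exit events which takes no decorrelation time as input (Theorem 3), and a diagnostic whose risk is controlled for each individual system (Theorem 4).
- We show that the quench makes replicas coalesce when the observables decorrelate in the nested fibers (Lemma 9). This gives a linear speed-up with polynomial overhead (Corollary 5).
- We give examples, including one in which no Markovian coupling can replace the quench (Proposition 10).

Several ingredients are borrowed. Matching segments through shared random numbers comes from [14, 15], and comparing lagged copies from [3]. Sampling coordinates successively from estimated marginals goes back to [9], and averaging Dirichlet forms over pinnings is central to localization schemes [5]. The tilt in Lemma 6 is that of Donsker and Varadhan [6]. Bounding a modeling error by dissipated entropy is the method of [13] for effective dynamics. To our knowledge, the quench of Definition 1, the kinetic estimate and the resulting guarantees are new.

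Section 2 gives the algorithms and the main results, which are proved in Section 3. Section 4 contains the examples, and Section 5 discusses limitations.

## 2. A parallel replica method based on quenching

### 2.1 Killed jump processes

Let $X$ be an irreducible jump process on a finite set $\overline{\mathcal X}=\mathcal X\sqcup\partial$, with jump rates $L(x,y)$ and invariant law $\pi$. Sums over pairs of states are over distinct states. We fix $X_0=x_0\in\mathcal X$, and let $\tau$ be the hitting time of $\partial\neq\emptyset$.

The rates out of $\partial$ do not affect the exit event. For a connected state $\mathcal X$ of a larger reversible system, one can take for $\partial$ its outer boundary and reject all moves leaving $\overline{\mathcal X}$.

Set
$$c(x,y)=\pi(x)L(x,y),\qquad c^{\rm s}(x,y)=\frac{c(x,y)+c(y,x)}2,\qquad L^{\rm s}(x,y)=\frac{c^{\rm s}(x,y)}{\pi(x)},$$
$$\mathcal E(u)=\frac12\sum_{x,y\in\overline{\mathcal X}}c^{\rm s}(x,y)\,(u(x)-u(y))^2,\qquad J=\sum_{x\in\mathcal X,\,y\in\partial}c(x,y).$$
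The algorithms simulate $L^{\rm s}$. If $X$ is reversible, then $L^{\rm s}=L$. Otherwise they need the ratios $\pi(y)/\pi(x)$.

**Conventions.** We write $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$, and $H(\mu\mid\mu')$ for relative entropy. Pinsker's inequality reads $\|\mu-\mu'\|_{\rm TV}^2\le H(\mu\mid\mu')/2$.

Paths are produced by any routine which takes rates, a starting point, a duration and a random seed, and returns a path with the correct law. Equal arguments give equal paths. Nothing is assumed about the relation between paths with different starting points.

Wall-clock time is simulated time per processor, including all auxiliary simulations. Communication and bookkeeping are not counted.

### 2.2 The finite-temperature quench

A *tree of windows* of depth $d\ge1$ is a family of functions $w_v:\overline{\mathcal X}\to[0,1]$, indexed by binary words of length at most $d$, such that
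$$w_\emptyset=1,\qquad w_{v0}+w_{v1}=w_v,\qquad |\operatorname{supp}w_v|\le1\ \text{ if }|v|=d .$$
Words with $w_v\equiv0$ are ignored. The basic example uses binary observables $\xi_1,\dots,\xi_d$ which together determine the state, such as spins or digits of coordinates. Then $w_v$ is the indicator of the fiber $\{(\xi_1,\dots,\xi_{|v|})=v\}$.

On $\operatorname{supp}w_v$, define
$$\pi_v=\frac{w_v\pi}{\pi(w_v)},\qquad a_v=\frac{w_{v1}}{w_v},\qquad L_v(x,y)=L^{\rm s}(x,y)\min\Big(1,\frac{w_v(y)}{w_v(x)}\Big).$$
The rates $L_v$ are reversible for $\pi_v$, and need not be irreducible. In the basic example, they reject the moves which leave the fiber.

**Definition 1 (Quench).** Fix a stage length $s>0$. Start from a point $x$ and the word $v=\emptyset$. For $j=1,\dots,d$:

1. Simulate a path $(Y_u)_{0\le u\le s}$ with rates $L_v$ from $x$, and compute $\bar a=s^{-1}\int_0^sa_v(Y_u)\,du$.
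2. Draw $U_j$ uniformly in $(0,1)$, and set $b=\mathbf 1\{U_j<\bar a\}$.
3. Draw $\sigma\in[0,s]$ with density proportional to $a_v(Y_\sigma)$ if $b=1$, and to $1-a_v(Y_\sigma)$ if $b=0$.
4. Replace $(x,v)$ by $(Y_\sigma,vb)$.

The output is the final point $x$. All draws use independent seeds. Using the same seeds for every input defines a random map $F:\overline{\mathcal X}\to\overline{\mathcal X}$.

Given $Y$, the pair $(\sigma,b)$ has the same law as in the following procedure:
$$\text{draw }\sigma\text{ uniformly in }[0,s],\text{ then set }b=1\text{ with probability }a_v(Y_\sigma).\tag{1}$$
Description (1) will give validity. The order of the draws in Definition 1 will give coalescence.

### 2.3 The sampler and the diagnostic

The parameters are a number of processors $N\ge2$, a ratio $\rho\in(0,1]$ and an arbitrary initial time scale $T_0>0$. Put $r=2\lceil\log_2N\rceil$ and $T_\ell=2^\ell T_0$.

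A *block* of length $T$ draws $\theta$ uniformly in $(0,T)$, runs $L$ for time $\theta$, applies a quench with $s=\rho T/d$, and runs $L$ for time $T-\theta$. The quench is instantaneous on the physical clock, and only its output belongs to the trajectory. Thus a block advances the clock by $T$ and costs $(1+\rho)T$. Blocks are not stopped at $\partial$.

A *segment* consists of $r$ independent blocks in succession. Its seeds define a random map $\Gamma$ from the initial to the final point.

**Definition 2 (Algorithms).**

*Sampler.* Start from $x=x_0$. For $\ell=0,1,\dots$, perform the following *sweep* with block length $T_\ell$.

1. Draw the seeds of new independent segments $\Gamma_1,\dots,\Gamma_{N+1}$.
2. Processor $i\le N$ computes $y_i=\Gamma_i(x)$, and then $z_i=\Gamma_{i+1}(y_i)$.
3. Let $I$ be the first $i<N$ with $z_i\ne y_{i+1}$, or $I=N$ if there is none. Append to the trajectory $\hat X$ both segments of processor 1, followed by the second segments of processors $2,\dots,I$. Set $x=z_I$.

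Stop when $\hat X$ has visited $\partial$, and return the time and point $(\hat\tau,\hat X_{\hat\tau})$ of the first visit.

*Diagnostic.* For $\ell=0,1,\dots$, each processor independently draws two independent segments $\Gamma,\Gamma'$ with block length $T_\ell$, and checks whether $\Gamma'(\Gamma(x_0))=\Gamma'(x_0)$. The test *passes* if all $N$ checks succeed. At the first index $\ell$ for which it passes, return $t_{\rm corr}=rT_\ell$.

### 2.4 Statement of main results

The accuracy involves $m=\mathbb E\tau$ only through the quantities
$$\Lambda=2+\log\frac{Jm}{\pi(x_0)},\qquad \Lambda_N=\Lambda+\log(2N)\log_2\Big(2+\frac{2m}{T_0}\Big).$$

The running time involves two time scales. The first is the time $t_{\rm mix}$ after which the unkilled process on $\overline{\mathcal X}$ is within $1/16$ of $\pi$ in total variation, from every starting point. For the second, set
$$\Delta(s)=\sum_{|v|<d}\pi(w_v)\,\mathbb E_{\pi_v}\Big|\frac1s\int_0^sa_v(Y_u)\,du-\pi_v(a_v)\Big|,$$
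where $Y$ has rates $L_v$ in the term indexed by $v$. The *quench time* is
$$t_{\rm q}=d\cdot\inf\{s>0:\ \Delta(s')\le1/16\text{ for all }s'\ge s\}\in[0,\infty].$$
Finally, put
$$T_*=\max\big(T_0,\ 4t_{\rm mix},\ t_{\rm q}/\rho\big).$$
Neither $t_{\rm mix}$ nor $t_{\rm q}$ is given to the algorithms.

**Theorem 3 (Exit events).** *For every process as in Section 2.1, every $x_0\in\mathcal X$ and every tree of windows, the sampler has the following properties.*

*i) Its output satisfies*
$$H\big(\mathrm{Law}(\tau,X_\tau)\mid\mathrm{Law}(\hat\tau,\hat X_{\hat\tau})\big)\le\frac{\rho\Lambda_N}4 .$$
*In particular, the total variation error is at most $\sqrt{\rho\Lambda_N/8}$.*

*ii) If $T_*<\infty$, its wall-clock time $W$ satisfies, for every $t>0$,*
$$\mathbb P\Big(W>16\max\big(rT_*,\,t/N\big)\Big)\le\frac1N+\mathbb P(\hat\tau>t).$$

**Theorem 4 (Diagnostic).** *In the same setting, fix $\alpha\in(0,1)$.*

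*i) With probability at least $1-\alpha$, the diagnostic either never stops, or returns a value $t=rT_\ell$ with the following property. There is a probability measure $\hat\nu$ on $\overline{\mathcal X}$ such that, for all $k\ge1$,*
$$\mathbb P(\tau>kt)\,\|\eta_{kt}-\hat\nu\|_{\rm TV}\le\frac{k-1}N\log\frac{(\ell+2)^2}\alpha+\sqrt{\frac{\rho\Lambda}8}+\mathbb P\big((k-1)t<\tau\le kt\big).\tag{2}$$

*ii) If $T_*<\infty$, then $t_{\rm corr}\le2rT_*$ with probability at least $1-1/N$.*

*iii) Suppose that $X$ is reversible. Let $B\subset\mathcal X$ be connected, and let $T_*(B)$ be the value of $T_*$ for the rates and windows restricted to $B$. Put $\lambda_B=\pi(B)^{-1}\sum_{x\in B,\,y\notin B}c(x,y)$. If $x_0$ is drawn from $\pi(\cdot\mid B)$, the test with any block length $T\ge T_*(B)$ passes with probability at least $1-1/N-6NrT\lambda_B$.*

Write $t_v$ for the inverse spectral gap of $L_v$, with $t_v=0$ if $\operatorname{supp}w_v$ is a single point.

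**Corollary 5 (Polynomial overhead).** *Suppose that $\pi\ge e^{-Cd}$ and that all positive rates lie in $[e^{-Cd},e^{Cd}]$. There are $c_1,C_1>0$, depending only on $C$, such that the following holds. For $\varepsilon\in(0,1)$, the sampler with $T_0=1$ and $\rho=c_1\varepsilon^2/(d\log N)$ has total variation error at most $\varepsilon$.*

*Suppose in addition that, for some $t_{\rm rel}\ge1$,*
$$\sum_{v:\ t_v>t_{\rm rel}}\pi(w_v)\le\frac1{32}.\tag{3}$$
*Then, for every $t>0$, with probability at least $1-1/N-\varepsilon-\mathbb P(\tau>t)$,*
$$W\le C_1\varepsilon^{-2}d^4(\log N)^2\,t_{\rm rel}+\frac{16\,t}N .$$

Some remarks are in order.

- An overlooked slow variable, or a poor choice of windows, can make the algorithms slow. It cannot invalidate Theorem 3 i) or Theorem 4 i).
- Estimate (2) concerns the true conditioned law on the full state space. It is informative while survival is likely and exits within one segment are rare. Its horizon is comparable, up to the logarithm, to the total time simulated by all processors.
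- If the flow reaches the QSD within that horizon, (2) and the triangle inequality show that it was already close to the QSD at the earlier times covered by (2). Nothing is claimed beyond the horizon. Theorem 3 has no such restriction.
- The set $B$ in Theorem 4 iii) is unknown to the algorithm. Other wells therefore do not delay the diagnostic when they are unlikely to be visited.

## 3. Proofs of the main results

We first modify the quench so that it preserves a prescribed law, and compute the entropy cost of this modification. When that law is the current law of the killed process, the modified quench has no effect on the exit event. We then bound the sum of all these costs. The modified quench appears only in the proof.

### 3.1 The entropy cost of one quench

Let $K(x,\cdot)$ be the law of $F(x)$.

**Lemma 6.** *For every $g:\overline{\mathcal X}\to[0,\infty)$, there is a Markov kernel $K^g$ on $\operatorname{supp}g$ which preserves $g\pi$ and satisfies*
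$$\sum_xg(x)\pi(x)\,H\big(K^g(x,\cdot)\mid K(x,\cdot)\big)\le\frac{d\,s}2\,\mathcal E(\sqrt g).$$
*Moreover, if the input of the unmodified quench has law $\pi$, then after $j$ stages the word and the position have joint law $w_v(x)\pi(x)$, $|v|=j$.*

*Proof.* Put $u=\sqrt g$ and $c_v(x,y)=c^{\rm s}(x,y)\min(w_v(x),w_v(y))$. Since $\sum_{|v|=j}w_v=1$,
$$\sum_{|v|=j}c_v\le c^{\rm s}\qquad\text{for each }j.\tag{4}$$
Define $K^g$ using description (1), with the rates $L_v$ replaced on $\operatorname{supp}(gw_v)$ by
$$L_v^g(x,y)=L_v(x,y)\,\frac{u(y)}{u(x)} .$$
These rates are reversible for $gw_v\pi$, because
$$g(x)w_v(x)\pi(x)L_v^g(x,y)=c_v(x,y)u(x)u(y).$$

Start from the measure $g\pi$. Suppose that, at the beginning of a stage, the part of the measure carrying the word $v$ is $gw_v\pi$. This remains true up to the independent time $\sigma$, and drawing $b$ splits it into $gw_{v0}\pi$ and $gw_{v1}\pi$. By induction, the output measure is $\sum_{|v|=d}gw_v\pi=g\pi$. The case $g=1$ gives the last assertion.

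The relative entropy of a jump process with rates $q'$ with respect to one with rates $q$ and the same initial point is the expected time integral of $\sum_y(q'\log(q'/q)-q'+q)$, under the first process. Here the word $v$ contributes, per unit time,
$$\sum_{x,y}c_v(x,y)\Big[u(x)u(y)\log\frac{u(y)}{u(x)}-u(x)u(y)+u(x)^2\Big]=\frac12\sum_{x,y}c_v(x,y)(u(x)-u(y))^2 .$$
The logarithmic terms vanish when $u(x)u(y)=0$, and otherwise cancel by symmetry.

The rules for $\sigma$ and $b$ are the same in both procedures, and $\mathbb E\sigma=s/2$. By (4), each stage costs at most $\frac s2\mathcal E(u)$. The chain rule and the data processing inequality conclude the proof. ∎

### 3.2 Entropy dissipation with killing

Let $\kappa(x)=\sum_{y\in\partial}L(x,y)$ and $\Phi(g)=\pi(g\log g)$. A *killed flow* is a family $g_t\ge0$, vanishing on $\partial$, such that $g_t\pi$ evolves by the killed semigroup. It is not normalized.

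**Lemma 7.** *After its initial time, every killed flow satisfies*
$$2\,\mathcal E(\sqrt{g_t})\le-\frac{d}{dt}\Phi(g_t)+\pi\big(\kappa g_t(1-\log g_t)\big).$$

*Proof.* After the initial time, the support of $g=g_t$ is constant and closed under jumps within $\mathcal X$. Differentiating on this support gives
$$\frac d{dt}\Phi(g)=\sum_{x,y\in\mathcal X}c(x,y)g(x)\log\frac{g(y)}{g(x)}-\pi\big(\kappa g(1+\log g)\big).$$
Put $u=\sqrt g$. Since $\log z\le2(\sqrt z-1)$, the sum is at most
$$2\sum_{x,y\in\mathcal X}c(x,y)\big(u(x)u(y)-u(x)^2\big).$$
Invariance of $\pi$ gives $\sum_{x,y\in\overline{\mathcal X}}c(x,y)(u(x)^2-u(x)u(y))=\mathcal E(u)$. As $u=0$ on $\partial$, the last display equals $-2\mathcal E(u)+2\pi(\kappa g)$. ∎

### 3.3 The kinetic bias

**Proposition 8.** *For the trajectory $\hat X$ of the sampler and every $t\in(0,\infty]$,*
$$H\big(\mathrm{Law}(\tau\wedge t,X_{\tau\wedge t})\mid\mathrm{Law}(\hat\tau\wedge t,\hat X_{\hat\tau\wedge t})\big)\le\frac{\rho\Lambda_N}4 .$$
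*If $\hat X$ is instead a succession of independent blocks of one fixed length, started at $x_0$, the bound holds with $\Lambda$ in place of $\Lambda_N$.*

*Proof.* We let the sampler continue after $\hat\tau$. The block lengths depend on earlier coalescence events, which are correlated with the trajectory. The first two steps deal with this dependence.

**Step 1: schedules.** A sweep appends the trajectory obtained by applying $\Gamma_1,\dots,\Gamma_{I+1}$ successively to $x$. Whether it ends after its $k$-th segment depends only on $x$ and the seeds of $\Gamma_1,\dots,\Gamma_k$. Hence the seeds of the next accepted block are independent of all earlier accepted blocks and decisions.

Record, for each accepted block, the time $\theta$, the two physical paths and the output of the quench. The law $P$ of this record can be generated by alternating two operations:

- run a new block from the current position;
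- decide whether the sweep ends, using the conditional law of this decision given the record so far.

The *schedule* $h$ of a block consists of its index and the numbers of segments accepted in the completed sweeps. It determines the number $\ell(h)$ of completed sweeps and the clock interval $I_h=[t_h,t_h+T_{\ell(h)})$ of the block. Each schedule has one or two possible successors.

A sweep accepts one of $N$ possible numbers of segments. Thus, for a given $t$, at most $N^\ell$ schedules have $t\in I_h$ and $\ell(h)=\ell$. Also,
$$t\in I_h\quad\Longrightarrow\quad\ell(h)\le\log_2(1+t/T_0).\tag{5}$$

**Step 2: an unbiased reference law.** We construct a law $P^*$ on records, block by block. Suppose that it is defined before a block with schedule $h$. Let $(g^h_t)_{t\in I_h}$ be the killed flow starting from
$$g^h_{t_h}(x)\pi(x)=P^*\big(h\text{ occurs},\ \hat\tau>t_h,\ \hat X_{t_h}=x\big).$$
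If $\partial$ has not been reached before the quench of this block, replace $K$ by $K^g$ with $g=g^h_{t_h+\theta}$. All other kernels, including those of the decisions, are the same as under $P$.

Given $\theta$, the surviving mass with schedule $h$ just before the quench is $g^h_{t_h+\theta}\pi$. The modified quench preserves this measure and does not enter $\partial$. So the surviving mass with schedule $h$ is $g_t^h\pi$ throughout $I_h$. For $t\in I_h$, $x\in\mathcal X$ and $y\in\partial$, it follows that
$$P^*\big(h\text{ occurs},\ \hat\tau\in dt,\ \hat X_{\hat\tau-}=x,\ \hat X_{\hat\tau}=y\big)=g^h_t(x)c(x,y)\,dt .\tag{6}$$

The final value of $g^h$ is the sum of the initial values of the flows of its successors. Therefore $\sum_{h:\,t\in I_h}g^h_t$ is the killed flow started from $\mathbf 1_{x_0}/\pi(x_0)$. Together with (6), this shows that under $P^*$ the pair $(\hat\tau\wedge t,\hat X_{\hat\tau\wedge t})$ has the law of $(\tau\wedge t,X_{\tau\wedge t})$.

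It remains to bound $H(P^*\mid P)$. In a block of length $T$ we have $d\,s=\rho T$, and $\theta$ is uniform. The chain rule and Lemma 6 give
$$H(P^*\mid P)\le\frac\rho2\sum_h\int_{I_h}\mathcal E\big(\sqrt{g^h_t}\big)\,dt .\tag{7}$$

**Step 3: summing the dissipation.** Integrate Lemma 7 over each $I_h\cap[0,t]$ and sum over $h$. Since $\Phi(g')+\Phi(g'')\le\Phi(g'+g'')$, the terms at the junctions between blocks are nonpositive. The initial term is $\log(1/\pi(x_0))$.

For the final term, let $S_t=\mathbb P(\tau>t)$, and let $n_t$ be the number of schedules with $t\in I_h$. Jensen's inequality gives
$$-\sum_{h:\,t\in I_h}\Phi(g^h_t)\le S_t\log\frac{n_t}{S_t}.$$
The right side tends to zero, because $S_t$ decays exponentially and $n_t$ grows polynomially by (5).

Write $\mathsf h$ for the schedule at time $\hat\tau$, and $G=g^{\mathsf h}_{\hat\tau}(\hat X_{\hat\tau-})$. Letting $t\to\infty$ and using (6), we obtain
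$$2\sum_h\int_{I_h}\mathcal E\big(\sqrt{g^h_t}\big)\,dt\le\log\frac1{\pi(x_0)}+1+E^*[-\log G].\tag{8}$$

Define the weight
$$\omega(h,t)=\tfrac12\,(2N)^{-\ell(h)}\,m^{-1}e^{-t/m}.$$
The count in Step 1 gives $\sum_h\int_{I_h}\omega(h,t)\,dt\le1$. By (6), $E^*[\omega(\mathsf h,\hat\tau)/G]\le J$. Since $E^*\hat\tau=m$, Jensen's inequality and (5) yield
$$E^*[-\log G]\le\log J-E^*\log\omega(\mathsf h,\hat\tau)\le\log(Jm)+1+\log2+\log(2N)\log_2\Big(1+\frac m{T_0}\Big).$$
Thus (8) is at most $\Lambda_N$, and (7) is at most $\rho\Lambda_N/4$. Data processing proves the first assertion.

With a fixed block length there is one schedule at each time. The weight $\omega=m^{-1}e^{-t/m}$ then bounds (8) by $\Lambda$. ∎

### 3.4 Coalescence

**Lemma 9.** *For a segment with block length $T\ge T_*$, and all $x,x'\in\overline{\mathcal X}$,*
$$\mathbb P\big(\Gamma(x)\ne\Gamma(x')\big)\le2^{-r}\le N^{-2}.$$

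*Proof.* Use the variables $U_1,\dots,U_d$ of a quench to build an ideal word, by appending to the current word $v$ the bit $\mathbf 1\{U_j<\pi_v(a_v)\}$. The final window is nonzero, so its support is a single point $Z$. This point depends only on the $U_j$.

Suppose that the input has law $\pi$ and is independent of the seeds. Given the actual word $v$ and the path of stage $j$, the actual bit differs from $\mathbf 1\{U_j<\pi_v(a_v)\}$ with probability $|\bar a-\pi_v(a_v)|$. By the last assertion of Lemma 6, the expected number of such discrepancies is $\Delta(s)$. If there is none, the output is $Z$.

Now consider one block. We have $\Delta(\rho T/d)\le1/16$, by the definition of $T_*$ and the continuity of $\Delta$. With probability at least $3/4$, $\theta\ge t_{\rm mix}$. Given such a $\theta$, each of the two inputs of the quench has a law within $1/16$ of $\pi$, and is independent of the seeds of the quench. Each output therefore differs from $Z$ with probability at most $1/8$.

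Copies which agree remain together. So one block fails to merge two given points with probability at most $\frac14+\frac28=\frac12$. The $r$ blocks are independent, which proves the lemma. ∎

### 3.5 Proofs of Theorems 3 and 4 and Corollary 5

*Proof of Theorem 3.* Item i) is Proposition 8 with $t=\infty$, followed by Pinsker's inequality.

For ii), put $M=\max(T_*,t/(rN))$, and let $\ell$ be the first index with $T_\ell\ge M$. A sweep with block length $T$ costs at most $4rT$, so sweeps $0,\dots,\ell$ cost at most $16rM$ in total.

In sweep $\ell$, the points $x$ and $y_i$ are independent of $\Gamma_{i+1}$. By Lemma 9, all the equalities $z_i=y_{i+1}$ hold with probability at least $1-1/N$. In that case the clock advances by $(N+1)rT_\ell>t$. The sampler has then stopped, unless $\hat\tau>t$. ∎

*Proof of Theorem 4.* i) Let $p_\ell$ be the probability that one check fails at index $\ell$. The test passes with probability at most $e^{-Np_\ell}$. Since $\sum_{\ell\ge0}(\ell+2)^{-2}<1$, with probability at least $1-\alpha$ it passes only at indices such that
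$$p_\ell\le\frac1N\log\frac{(\ell+2)^2}\alpha .$$

Fix such an index and put $t=rT_\ell$. Let $\hat X$ be made of independent segments $\Gamma_1,\Gamma_2,\dots$ with block length $T_\ell$, started at $x_0$. Let $\hat\nu$ be the law of $\Gamma_1(x_0)$.

If $\Gamma_{i+1}(\Gamma_i(x_0))=\Gamma_{i+1}(x_0)$ for all $1\le i<k$, then $\hat X_{kt}=\Gamma_k(x_0)$. The point $\Gamma_k(x_0)$ is independent of the first $k-1$ segments. For every set $A$, it follows that
$$\mathbb P(\hat\tau>kt,\ \hat X_{kt}\in A)-\hat\nu(A)\,\mathbb P(\hat\tau>(k-1)t)\le(k-1)p_\ell .$$
The left side is the expectation of a function of $(\hat\tau\wedge kt,\hat X_{\hat\tau\wedge kt})$ with oscillation at most one. By Proposition 8, replacing $\hat X$ by $X$ changes it by at most $\sqrt{\rho\Lambda/8}$. Hence
$$\mathbb P(\tau>kt)\big(\eta_{kt}(A)-\hat\nu(A)\big)\le(k-1)p_\ell+\sqrt{\rho\Lambda/8}+\mathbb P\big((k-1)t<\tau\le kt\big).$$
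Taking the supremum over $A$ gives (2).

ii) At the first index with $T_\ell\ge T_*$, Lemma 9 gives $p_\ell\le N^{-2}$.

iii) Define a routine for the restricted dynamics as follows. It follows the original routine until the first jump out of $B$, suppresses this jump, and continues within $B$ using an auxiliary seed. By Lemma 9, the test performed with this routine passes with probability at least $1-1/N$. The two tests coincide if no jump is suppressed.

By reversibility and Lemma 6, the restricted dynamics and its quench preserve $\pi(\cdot\mid B)$. The expected rate of suppressed jumps is therefore $\lambda_B$ along each physical path. By (4), it is at most $\lambda_B$ during each stage of a quench. The test evaluates $3N$ segments, each with simulated duration at most $2rT$. A union bound concludes the proof. ∎

*Proof of Corollary 5.* If $c(x,y)>0$, the mean time between successive jumps from $x$ to $y$ is $1/c(x,y)$. This bounds the mean hitting time of $y$ from $x$. Summing along a simple path from $x_0$ to $\partial$ gives $m\le2^de^{2Cd}$. Also $J\le2^de^{Cd}$. Thus $\Lambda_N=O(d\log N)$, and Theorem 3 i) gives the first assertion.

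For a stationary reversible process with inverse gap $t_v$, the average over $[0,s]$ of a function with values in $[0,1]$ has variance at most $t_v/(2s)$. Under (3), we get
$$\Delta(s)\le\frac1{32}+d\sqrt{\frac{t_{\rm rel}}{2s}},\qquad\text{and hence}\qquad t_{\rm q}\le512\,d^3\,t_{\rm rel}.$$

Condition (3) also forces $t_\emptyset\le t_{\rm rel}$. The unkilled semigroup contracts centered functions in $L^2(\pi)$ at rate $1/t_\emptyset$, with or without reversibility. Since $\pi\ge e^{-Cd}$, this gives $t_{\rm mix}=O(d\,t_{\rm rel})$. Apply Theorem 3 ii) and use $\mathbb P(\hat\tau>t)\le\mathbb P(\tau>t)+\varepsilon$. ∎

## 4. Examples

In each example the set $\partial$ is arbitrary, and the windows are fibers of binary coordinates.

### 4.1 Spin systems

Consider Glauber dynamics, with updates at rate one per site, for
$$\pi(x)\propto\exp\big(\tfrac12\langle x,Ax\rangle+\langle b,x\rangle\big),\qquad x\in\{\pm1\}^d .$$
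Eldan, Koehler and Zeitouni [8] prove that if $A$ is positive semidefinite with $\|A\|<1$, then the spectral gap is at least $1-\|A\|$ for every field $b$.

Freezing spins replaces $A$ by a principal submatrix and changes the field. So (3) holds with $t_{\rm rel}=(1-\|A\|)^{-1}$. This class includes frustrated systems such as the Sherrington–Kirkpatrick model at high enough temperature.

### 4.2 Lattice Langevin dynamics in a rough well

Divide $[0,1]^n$ into cubes of side $\delta=2^{-k}$. Let the process jump between centers of adjacent cubes at rate
$$\beta^{-1}\delta^{-2}e^{-\beta(V(y)-V(x))/2}.$$
Suppose that $V=V_0+V_1$, where $V_0$ is convex, $\beta\delta\sqrt n\,\mathrm{Lip}(V_0)\le1$, and $V_1$ is bounded. Freeze the $d=kn$ binary digits, most significant first. Every fiber is then a box.

First take $V_1=0$. For a log-concave measure on a convex body, the weighted area of a cut is at least a universal constant times the smaller mass divided by the diameter [7]. The density varies by a bounded factor over adjacent cubes. Hence, in any box, a set of cubes with at most half the mass has an outgoing flux at least $c/(\beta\delta\sqrt n)$ times its mass.

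The total jump rate is $O(n\beta^{-1}\delta^{-2})$, so Cheeger's inequality gives $t_v=O(\beta n^2)$. Comparing weights and conductances to include $V_1$, we get
$$t_v=O\big(\beta n^2e^{\beta\,\mathrm{osc}\,V_1}\big),$$
uniformly in the word $v$ and in the mesh.

### 4.3 A process with no fast Markovian coupling

A *Markovian coupling* is a jump process on pairs such that, from every pair, each coordinate jumps with the rates $L$. Rapidly mixing chains with no fast Markovian coupling are known [11]. The next example shows that this can happen under the hypotheses of Corollary 5.

**Proposition 10.** *For all large $d$, there is a process on $\{0,1\}^d$ with symmetric rates, total jump rate at most 3, and $t_v\le d/2$ for all $v$, which has the following property. Under any Markovian coupling, two copies started at Hamming distance at least $d/4$ meet by time $t$ with probability at most $(1+45t)e^{-d/40}$.*

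*Proof.* Put $D=e^{d/40}$. Form a graph by joining each pair at Hamming distance at least 2 independently with probability $D2^{-d}$. Write $\mathcal N(x)$ for the set of neighbors of $x$. With probability tending to one, all degrees lie in $[D/2,2D]$.

For $x\ne x'$, call $y\in\mathcal N(x)$ *exceptional* if it lies within Hamming distance $d/4$ of $\mathcal N(x')\cup\{x'\}$. A Hamming ball of radius $d/4$ has at most $2^de^{-d/8}$ points.

Condition on the edges at $x'$, and assume there are at most $2D$ of them. The number of exceptional neighbors other than $x'$ is then binomial, with mean at most $3D^2e^{-d/8}=3e^{-3d/40}$. It is at least 20 with probability at most $3^{20}e^{-3d/2}=o(4^{-d})$. We may therefore fix a graph with the stated degrees in which every ordered pair has at most 20 exceptional neighbors.

Let the process cross each edge of this graph at rate $1/D$, and flip each coordinate at rate $1/d$. The flips alone give a spectral gap $2/d$ in every fiber with more than one point. Thus $t_v\le d/2$.

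Let $\mathcal G$ be the generator of a Markovian coupling, and put $f(x,x')=(2/3)^{|x-x'|_1/2}$. Fix $x\ne x'$.

- Transitions involving only flips increase $f$ by at most $f/4$ per flip. The total flip rate is 2, so they contribute at most $f/2$ to $\mathcal Gf$.
- Transitions involving a graph edge have total rate between $1/2$ and $4$. Apart from a total rate at most $40/D$, they end at Hamming distance at least $d/4-1$.

Consequently,
$$\mathcal Gf\le\frac f2-\frac f2+\frac{40}D+4\Big(\frac23\Big)^{d/8-1/2}\le45\,e^{-d/40}.$$
We have $f=1$ on the diagonal, and $f\le e^{-d/40}$ at the initial pair. Dynkin's formula, stopped at the meeting time, gives the result. ∎

For this process, any scheme that waits for such a meeting needs exponential total simulation time. The sampler of Definition 2 has overhead $O(\varepsilon^{-2}d^5\log^2N)$.

## 5. Discussion and perspectives

- *Role of the assumptions.* In [2, 4], the correctness of the diagnostic depends on the observables resolving the slow dynamics. Here the observables affect only the running time. In exchange, the method needs the full configuration, and the ability to simulate restrained dynamics.
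- *Successive exits.* Theorem 3 i) holds from every initial point. The total variation errors of successive exit events therefore add, with no assumption on how each state is entered.
- *Cost.* The overhead in Corollary 5 is polynomial but large. We have not optimized it or tested the method numerically. The quench time can be infinite, for instance when typical fibers are disconnected, and Theorem 3 then guarantees no speed-up.
- *Continuous dynamics.* The results are proved for finite state spaces. An extension to diffusions would need a last step producing exact coalescence, and a separate treatment of the killing boundary. For kinetic Langevin dynamics the symmetrized generator does not move the positions, so a different quench would be needed.

## References

[1] N. Bhatnagar, A. Bogdanov, E. Mossel. The computational complexity of estimating convergence time. arXiv:1007.0089.

[2] A. Binder, T. Lelièvre, G. Simpson. A generalized parallel replica dynamics. *J. Comput. Phys.* 284 (2015).

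[3] N. Biswas, P. E. Jacob, P. Vanetti. Estimating convergence of Markov chains with L-lag couplings. *NeurIPS* (2019).

[4] N. Blassel. Learning on-the-fly quasi-stationarity diagnostics from low-dimensional surrogates. arXiv:2610.36078.

[5] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS* (2022).

[6] M. D. Donsker, S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28 (1975).

[7] M. Dyer, A. Frieze. Computing the volume of convex bodies: a case where randomness provably helps. *Proc. Sympos. Appl. Math.* 44 (1991).

[8] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182 (2022).

[9] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43 (1986).

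[10] V. E. Johnson. Studying convergence of Markov chain Monte Carlo algorithms using coupled sample paths. *J. Amer. Statist. Assoc.* 91 (1996).

[11] V. S. Anil Kumar, H. Ramesh. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures Algorithms* 18 (2001).

[12] C. Le Bris, T. Lelièvre, M. Luskin, D. Perez. A mathematical formalization of the parallel replica dynamics. *Monte Carlo Methods Appl.* 18 (2012).

[13] F. Legoll, T. Lelièvre. Effective dynamics using conditional expectations. *Nonlinearity* 23 (2010).

[14] Y.-B. Lin, E. D. Lazowska. A time-division algorithm for parallel simulation. *ACM Trans. Model. Comput. Simul.* 1 (1991).

[15] R. M. Neal. Circularly-coupled Markov chain sampling. Technical report (1999, revised 2002), arXiv:1711.04399.

[16] D. Perez, E. D. Cubuk, A. Waterland, E. Kaxiras, A. F. Voter. Long-time dynamics through parallel trajectory splicing. *J. Chem. Theory Comput.* 12 (2016).

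[17] G. Simpson, M. Luskin. Numerical analysis of parallel replica dynamics. *ESAIM Math. Model. Numer. Anal.* 47 (2013).

[18] A. F. Voter. Parallel replica method for dynamics of infrequent events. *Phys. Rev. B* 57 (1998).
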